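\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MaxReg}{\mathrm{MaxReg}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Col}{\textnormal{\textsf{Col-UCB}}}
\newcommand{\ALG}{\textnormal{\textsf{ALG}}}

\title{A Short Proof of Near-Minimax Collaborative Regret\\ in Grouped Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a grouped bandit, several groups with overlapping sets of arms pool their observations and are judged by the largest regret among them. Blanchard and Goyal \cite{BG25} showed that their algorithm \Col{} is minimax optimal for this objective up to a factor $\log^2T$. We give a short, self-contained proof of this theorem, for the same algorithm and reward models, and reduce the factor to $\log T$. The proof never estimates the minimax regret. It runs a near-minimax strategy on a contracted copy of the empirical means, and deduces from its pull counts that \Col{} explores at a constant rate.
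\end{abstract}

\section{Introduction}

In a \emph{multi-armed bandit}, a learner pays for information by trying actions that may be suboptimal \cite{LS20}. When several populations learn from the same data, one must also decide who pays. The \emph{grouped bandit} model of Baek and Farias \cite{BF21} isolates this question: each group can use only some of the arms, but every observation is public.

Blanchard and Goyal \cite{BG25} studied the \emph{collaborative} regret in this model, that is, the regret of the worst-off group. Their algorithm \Col{} divides the exploration by solving a linear program in each round. Their main theorem \cite[Theorem 1]{BG25} states that, however the arm sets overlap, its worst-case collaborative regret over $T$ rounds is within a factor of order $\log^2T$ of the minimax value $\R_T$.

Their proof passes through an instance-dependent theory. A family of linear programs, indexed by an accuracy, defines two integral functionals of the instance. An analysis over dyadic epochs bounds the regret by these functionals. A matching lower bound is proved for Gaussian rewards and adapted to Bernoulli rewards. The functionals are then tracked through a recentering of the instance, and a second lower bound accounts for the burn-in period.

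\paragraph{Our Contributions.}
We compare \Col{} with $\R_T$ directly and obtain (see Theorem~\ref{thm:main})
\[
\sup_{\mathcal I}\MaxReg_T(\Col;\mathcal I)\lesssim \R_T\log T .
\]
The idea is a change of scale. A near-minimax strategy must resolve gaps of order $\delta\asymp\R_T/T$, so it pulls each nearly tied arm at least of order $1/\delta^2$ times. Suppose that \Col{} currently works at a coarser accuracy $\epsilon$, and contract its empirical gaps by the factor $\delta/\epsilon$. A regret of $\delta$ per round on the contracted instance corresponds to $\epsilon$ per round before contraction, which is the budget in the algorithm's linear program. This budget therefore buys about $1/(\delta^2T)$ pulls per arm and per round, \emph{whatever the value of $\epsilon$}.

Since the rate is constant, the regret bound reduces to summing $1/\sqrt t$. No epochs or integral functionals are needed. One testing argument covers both reward models, and also bounds the burn-in period. The other results of \cite{BG25}, namely the combinatorial and instance-dependent bounds in their Theorems 2--4, are neither used nor reproved.

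\paragraph{Related works.}
The closest work is \cite{BG25}, and we know of no other proof of its theorem. Besides the algorithm, we take from it the two-sided perturbation of one arm, the counting of pulls over a set of arms, the use of duality to pass from sets to allocations, and the view of the burn-in as a matching problem. Our Lemma~\ref{lem:gaps} is a reduced form of its gap estimates.

The principle that the expected pull counts of a good strategy form a feasible exploration plan goes back to Graves and Lai \cite{GL97}. Wu, Gy\"orgy and Szepesv\'ari \cite[Section 3.2]{WGS15} gave a finite-horizon version for strategies with bounded worst-case regret, also by moving one mean up or down. The sorting step in Lemma~\ref{lem:rate} is a standard device, used for example in \cite{ABM10}. What we add is the application of this principle to a contracted and lowered copy of the empirical means, which makes a single scale suffice.

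\paragraph{Outline.}
Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:results} recalls the algorithm and states the theorem. Section~\ref{sec:proof} derives the theorem from a few lemmas, all proved in the appendix. Section~\ref{sec:conclusion} closes with an open question.

\section{Formal setup and preliminaries}\label{sec:setup}

Let $\G$ be a finite set of groups and $\A=\bigcup_{g\in\G}\A_g$ a finite set of arms, where $|\A_g|\ge2$ for all $g$. In each of $T\ge2$ rounds, every group $g$ pulls an arm $a_g(t)\in\A_g$. Each pull of $a$ yields an independent sample from a distribution with unknown mean $\mu_a\in[0,1]$, and all samples are revealed when the round ends. The distributions are unit-variance Gaussians in the model $\M_G$ and Bernoulli in the model $\M_B$. We fix $\M\in\{\M_G,\M_B\}$ and identify an instance with its mean vector.

For $v\in\mathbb R^{\A}$ and $a\in\A_g$, write $\Delta_{g,a}(v):=\max_{b\in\A_g}v_b-v_a$, and abbreviate $\Delta_{g,a}:=\Delta_{g,a}(\mu)$. Group $g$ has regret $\Reg_{g,T}:=\sum_{t\le T}\Delta_{g,a_g(t)}$. The collaborative regret of a joint strategy and its minimax value are
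\[
\MaxReg_T(\ALG;\mu):=\E\Big[\max_{g\in\G}\Reg_{g,T}\Big],
\qquad
\R_T:=\inf_{\ALG}\,\sup_{\mu\in[0,1]^{\A}}\MaxReg_T(\ALG;\mu).
\]
We always have $\R_T\ge1/2$. Indeed, any given group has an arm that it pulls in the first round with probability at most $1/2$. Give that arm mean $1$ and all others mean $0$.

Throughout, we use the notation
\[
K:=\max(|\A|,|\G|),\qquad c_\G:=1+\frac{\log K}{\log T},\qquad
L:=60c_\G\log T=60\log(KT),\qquad H:=1+\log|\A| .
\]
In \cite{BG25}, $c_\G$ is treated as a constant. Our formal statements keep it explicit.

\section{Main results}\label{sec:results}

\subsection{Algorithm description}

We recall \Col{} from \cite[Algorithm 1]{BG25}. It begins with a shortest fixed schedule that pulls every arm at least $n_0:=\lceil16L\rceil$ times. Let $t_{\min}$ be the length of this burn-in. If $t_{\min}\geq T$, the run ends within it.

For $t>t_{\min}$, let $P_a(t)$ and $\hat\mu_a(t)$ be the number and the average of the samples of $a$ collected before round $t$. Put
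\[
w_a(t):=\sqrt{L/P_a(t)},\qquad \UCB_a(t):=\hat\mu_a(t)+w_a(t),\qquad \LCB_a(t):=\hat\mu_a(t)-w_a(t),
\]
and $\widehat\Delta_{g,a}(t):=\Delta_{g,a}(\hat\mu(t))$. The \emph{candidates} of group $g$ form the set
\[
\widehat\A_g(t):=\Big\{a\in\A_g:\ \UCB_a(t)\ge\max_{b\in\A_g}\LCB_b(t)\Big\}.
\]
Let $\C_g(t):=\widehat\A_g(t)$ if there are at least two candidates, and $\C_g(t):=\emptyset$ otherwise. The arms \emph{in contention} and the current accuracy are
\[
\C(t):=\bigcup_{g\in\G}\bigcap_{s\le t}\C_g(s),\qquad \epsilon(t):=\max_{a\in\C(t)}w_a(t),
\]
with $\epsilon(t):=0$ if $\C(t)$ is empty. Both are non-increasing in $t$, and all widths $w_a(t)$ are at most $1/4$. In round $t$, the algorithm maximizes $q$ over nonnegative $(x_{g,a})_{g\in\G,\,a\in\A_g\cap\C(t)}$ subject to
\begin{equation}\label{eq:LP}
\sum_a\widehat\Delta_{g,a}(t)x_{g,a}\le\epsilon(t)
\ \text{ and }\ \sum_a x_{g,a}\le1\quad(g\in\G),
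\qquad \sum_g x_{g,a}\ge q\quad(a\in\C(t)).
\end{equation}
Let $(x(t),q(t))$ be any optimal solution, with all other coordinates of $x(t)$ set to zero. If $\C(t)=\emptyset$, take $x(t)=0$. Independently, each group $g$ pulls arm $a$ with probability $x_{g,a}(t)$. With the remaining probability it pulls its \emph{leader} $\ell_g(t)\in\arg\max_{a\in\A_g}\hat\mu_a(t)$.\footnote{The prose of \cite{BG25} calls this default the UCB arm. Its pseudocode and analysis use the leader, as we do. In the definition of $\C(t)$, the index $s$ runs over the rounds after the burn-in. Including the burn-in rounds, with infinite width for unsampled arms, does not affect our proofs.}

\subsection{Worst-case collaborative regret bound}

\begin{theorem}\label{thm:main}
There are universal constants $c,c'$ such that, for every family $(\A_g)_{g\in\G}$, every $T\ge2$ and both models $\M_G,\M_B$,
\[
\R_T\ \le\ \sup_{\mu\in[0,1]^{\A}}\MaxReg_T(\Col;\mu)\ \le\ c\big(\R_T\sqrt{HL}+L\big)\ \le\ c'c_\G\,\R_T\log T .
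\]
\end{theorem}

This contains \cite[Theorem 1]{BG25}, which has $\log^2T$ in place of $\log T$. The first inequality holds by definition, and the last follows from $H\le L$ and $\R_T\ge1/2$. It remains to prove the middle one.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix an instance $\mu$ and set
\[
\delta:=\frac{8\R_T}{T},\qquad Q:=\frac1{480\,\delta^2T}.
\]
If $\delta>1/8$, every strategy has regret at most $T<64\R_T$. We therefore assume $\delta\le1/8$ here and in the appendix.

Let $\mathcal E$ be the event that, for all $a\in\A$ and $1\le n\le|\G|T$, the average of the first $n$ samples of $a$ is within $\frac13\sqrt{L/n}$ of $\mu_a$. We need only two facts about the empirical gaps.

\begin{lemma}\label{lem:gaps}
On $\mathcal E$, the following hold for $t_{\min}<t\le T$.
\begin{enumerate}
\item[(i)] $\Delta_{g,a}\le2\widehat\Delta_{g,a}(t)+\epsilon(t)$ for every $g\in\G$ and $a\in(\A_g\cap\C(t))\cup\{\ell_g(t)\}$.
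\item[(ii)] Every $a\in\C(t)$ belongs to some $\A_g$ with $\widehat\Delta_{g,a}(t)\le2\epsilon(t)$.
\end{enumerate}
\end{lemma}

The next lemma is the core of the proof, and it does not involve \Col. Given $v\in\mathbb R^\A$ and $\epsilon>0$, let
\begin{equation}\label{eq:u}
u_{g,a}:=\frac{\epsilon}{\epsilon+\Delta_{g,a}(v)}\quad\text{if }a\in\A_g,\qquad u_{g,a}:=0\quad\text{otherwise}.
\end{equation}
This is a frequency at which $g$ can pull $a$ on a regret budget of $\epsilon$ per round.

\begin{lemma}\label{lem:hall}
Let $8\delta\le\epsilon\le1$ and $v\in[-\frac12,\frac32]^\A$. Let $S$ be a nonempty set of arms such that every $a\in S$ belongs to some $\A_g$ with $\Delta_{g,a}(v)\le2\epsilon$. Then
\[
\sum_{g\in\G}\max_{a\in S}u_{g,a}\ \ge\ Q\,|S|.
\]
\end{lemma}

Through Hall's theorem, this inequality gives $t_{\min}\le\lceil n_0/Q\rceil$ (Lemma~\ref{lem:burn}). Through the minimax theorem, it gives the constant exploration rate.

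\begin{lemma}\label{lem:rate}
On $\mathcal E$, if $t_{\min}<t\le T$ and $\epsilon(t)\ge8\delta$, then $q(t)\ge Q/H$.
\end{lemma}

We now bound the regret. Let $\mathcal H_t$ be the history before round $t$. Let $\mathcal F$ be the event that, for all $a\in\A$, $g\in\G$ and $t_{\min}<t\le T$,
\begin{align}
P_a(t)&\ge n_0+\frac12\sum_{t_{\min}<s<t}\ \sum_{h\in\G}x_{h,a}(s)-L,\label{eq:pulls}\\
\Reg_{g,T}&\le\min(t_{\min},T)+2\sum_{t_{\min}<s\le T}\E[\Delta_{g,a_g(s)}\mid\mathcal H_s]+L.\label{eq:reg}
\end{align}
Standard concentration (Lemma~\ref{lem:conc}) shows that $\mathcal E\cap\mathcal F$ fails with probability at most $1/T$. Its failure adds at most $1$ to the collaborative regret, so assume that it holds.

Consider $t=t_{\min}+1+k\le T$ with $k\ge1$ and $\epsilon(t)\ge8\delta$. Each round $s$ with $t_{\min}<s<t$ has $\epsilon(s)\ge8\delta$ and $\C(s)\supseteq\C(t)$. By Lemma~\ref{lem:rate} and \eqref{eq:pulls}, every $a\in\C(t)$ then has $P_a(t)\ge kQ/(2H)$. Hence, whether or not $\epsilon(t)\ge8\delta$,
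\begin{equation}\label{eq:decay}
\epsilon(t_{\min}+1+k)\le8\delta+\sqrt{\frac{2HL}{kQ}}\qquad(k\ge1).
\end{equation}
Next, Lemma~\ref{lem:gaps}(i), the budget constraint in \eqref{eq:LP} and $\widehat\Delta_{g,\ell_g(t)}(t)=0$ give
\[
\E[\Delta_{g,a_g(t)}\mid\mathcal H_t]\le2\sum_a\widehat\Delta_{g,a}(t)x_{g,a}(t)+\epsilon(t)\le3\epsilon(t).
\]
The burn-in costs at most $\min(t_{\min},T)\le1+\min(n_0/Q,T)\le1+\sqrt{n_0T/Q}$. Insert these bounds in \eqref{eq:reg}, use $\epsilon(t_{\min}+1)\le1/4$, and sum \eqref{eq:decay} over $k$. We obtain
\[
\max_{g\in\G}\Reg_{g,T}\le1+\sqrt{\frac{n_0T}{Q}}+6\bigg(\frac14+8\delta T+2\sqrt{\frac{2HLT}{Q}}\bigg)+L .
\]
Since $\sqrt{T/Q}=\sqrt{480}\,\delta T$, $\delta T=8\R_T$ and $n_0\le17L$, the right-hand side is at most a universal constant times $\R_T\sqrt{HL}+L$. This proves the theorem. \qed

\section{Conclusion}\label{sec:conclusion}

The near-optimality of \Col{} follows from one Hall-type inequality, which the arm sets must satisfy because a good strategy exists. For a fixed number of arms, the factor multiplying $\R_T$ in Theorem~\ref{thm:main} is only of order $\sqrt L$, the factor already present in the confidence widths. The additional factor $\sqrt H$ enters only in the last step of the proof of Lemma~\ref{lem:rate}. We do not know whether it is necessary.

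\appendix

\section{Proofs of the estimates on \Col}

\begin{proof}[Proof of Lemma~\ref{lem:gaps}]
Fix $g$, let $a^\star$ be an optimal arm of $g$, and write $\ell:=\ell_g(t)$. Suppose that $b\in\A_g$ is not a candidate in some round $s\le t$, and let $b'$ maximize $\LCB(s)$ over $\A_g$. On $\mathcal E$, the inequality $\UCB_b(s)<\LCB_{b'}(s)$ gives $\mu_{b'}-\mu_b>\frac23(w_b(s)+w_{b'}(s))$. Widths never increase, so in round $t$ this difference is estimated with error at most $\frac13(w_b(s)+w_{b'}(s))$. Thus
\begin{equation}\label{eq:sep}
\hat\mu_{b'}(t)-\hat\mu_b(t)>\tfrac12(\mu_{b'}-\mu_b)>0 .
\end{equation}
In particular, $b$ is neither $a^\star$ nor $\ell$. So $a^\star$ and $\ell$ are candidates in every round $s\le t$.

\medskip\noindent\textbf{Case 1: $g$ has a single candidate in some round $s\le t$.}
A maximizer of $\LCB(s)$ is always a candidate, so it coincides with both $a^\star$ and $\ell$. Then \eqref{eq:sep} gives $\Delta_{g,b}\le2\widehat\Delta_{g,b}(t)$ for all $b\in\A_g\setminus\{a^\star\}$. For $b=a^\star$, both sides vanish.

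\medskip\noindent\textbf{Case 2: $g$ has at least two candidates in every round $s\le t$.}
Then $a^\star,\ell\in\C(t)$. All arms of $\C(t)$ have width at most $\epsilon(t)$, so for $a\in\A_g\cap\C(t)$,
\[
\Delta_{g,a}\le\hat\mu_{a^\star}(t)-\hat\mu_a(t)+\tfrac23\epsilon(t)\le\widehat\Delta_{g,a}(t)+\epsilon(t).
\]

This proves (i). For (ii), any $a\in\C(t)$ is a current candidate of some group $g$ that falls under Case 2. From $\UCB_a(t)\ge\LCB_\ell(t)$ we get $\widehat\Delta_{g,a}(t)\le w_a(t)+w_\ell(t)\le2\epsilon(t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Define $u$ by \eqref{eq:u} with $v=\hat\mu(t)$ and $\epsilon=\epsilon(t)\in[8\delta,\frac14]$. On $\mathcal E$ we have $v\in[-\frac1{12},\frac{13}{12}]^\A$. By Lemma~\ref{lem:gaps}(ii), Lemma~\ref{lem:hall} applies to every nonempty subset of $\C(t)$.

For any probability vectors $(p_g)_{g\in\G}$ on $\C(t)$, the allocation $x_{g,a}=p_{g,a}u_{g,a}$ satisfies the group constraints in \eqref{eq:LP}, because $u_{g,a}\le1$ and $\widehat\Delta_{g,a}(t)u_{g,a}\le\epsilon$. Let $\eta$ also range over the probability vectors on $\C(t)$. By von Neumann's minimax theorem for bilinear functions on polytopes,
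\[
q(t)\ge\max_p\min_\eta\sum_{g,a}\eta_a\,p_{g,a}u_{g,a}=\min_\eta\sum_{g}\max_{a\in\C(t)}\eta_a u_{g,a}.
\]
Take a minimizer $\eta$, and number the arms of $\C(t)$ so that $\eta_1\ge\eta_2\ge\cdots$. Lemma~\ref{lem:hall} with $S=\{1,\dots,k\}$ gives $q(t)\ge\eta_k\,Qk$. Dividing by $k$ and summing over $k\le|\C(t)|$ yields $Hq(t)\ge Q$.
\end{proof}

\section{Proof of the lower bound on shared exploration}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Fix a strategy \ALG{} whose worst-case collaborative regret is at most $2\R_T=\delta T/4$. On every instance, each group then has expected regret at most $\delta T/4$. We build one instance $\nu$ and count the pulls of $S$ under \ALG{} in two ways.

\medskip\noindent\textbf{The instance.}
Contract $v$ to
\[
\bar\nu_a:=\tfrac12+\tfrac\delta\epsilon\big(v_a-\tfrac12\big)\in\big[\tfrac38,\tfrac58\big].
\]
For each $a\in S$, choose a group $g(a)$ with $a\in\A_{g(a)}$ and $\Delta_{g(a),a}(v)\le2\epsilon$. For a vector $\nu$, let $m_a(\nu):=\max\{\nu_b:b\in\A_{g(a)}\setminus\{a\}\}$ be the mean of the best rival of $a$ in that group. Consider the vectors $\nu\in[\frac38,\frac58]^\A$ such that
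\[
\nu_a=\bar\nu_a\quad(a\notin S),\qquad m_a(\nu)-2\delta\le\nu_a\le\bar\nu_a\quad(a\in S).
\]
They form a compact set that contains $\bar\nu$. Let $\nu$ be one with the smallest sum of coordinates. If $\nu_a>m_a(\nu)$ for some $a\in S$, lowering $\nu_a$ to $m_a(\nu)$ preserves all constraints, since no $m_b$ increases. This would contradict minimality. Hence every arm of $S$ is nearly tied with its best rival:
\begin{equation}\label{eq:tie}
|\nu_a-m_a(\nu)|\le2\delta\qquad(a\in S).
\end{equation}
Let $n_{g,a}$ be the expected number of pulls of $a$ by $g$ when \ALG{} runs on $\nu$, and let $n_a:=\sum_g n_{g,a}$.

\medskip\noindent\textbf{Each arm needs many pulls.}
Fix $a\in S$. Let $\nu^\pm$ be obtained from $\nu$ by changing coordinate $a$ to $m_a(\nu)\pm\delta\in[\frac14,\frac34]$. Let $Z\in[0,1]$ be the fraction of rounds in which $g(a)$ pulls $a$. This group loses at least $\delta$ whenever it avoids $a$ under $\nu^+$, and whenever it pulls $a$ under $\nu^-$. Therefore $\E_{\nu^+}Z\ge3/4$ and $\E_{\nu^-}Z\le1/4$.

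One of these two expectations differs from $\E_\nu Z$ by at least $1/4$. By \eqref{eq:tie}, the mean of $a$ has moved by at most $3\delta$. The change-of-measure inequality \eqref{eq:KL} gives $\frac18\le\frac{16}3(3\delta)^2n_a$, that is,
\begin{equation}\label{eq:demand}
n_a\ge\frac1{384\,\delta^2}.
\end{equation}

\medskip\noindent\textbf{Each group supplies few pulls.}
We claim that for every $g$,
\begin{equation}\label{eq:supply}
\sum_{a\in S}n_{g,a}\le\frac{5T}4\max_{a\in S}u_{g,a}.
\end{equation}
If $S$ contains a maximizer of $v$ over $\A_g$, the maximum on the right equals $1$ and the claim is clear. Otherwise, such a maximizer was not lowered. As no arm was raised, $\Delta_{g,a}(\nu)\ge\Delta_{g,a}(\bar\nu)=\frac\delta\epsilon\Delta_{g,a}(v)$ for all $a\in\A_g$. Hence
\[
\sum_{a\in\A_g}\frac{n_{g,a}}{u_{g,a}}
=T+\frac1\epsilon\sum_{a\in\A_g}\Delta_{g,a}(v)\,n_{g,a}
\le T+\frac1\delta\sum_{a\in\A_g}\Delta_{g,a}(\nu)\,n_{g,a}\le\frac{5T}4,
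\]
because the last sum is the expected regret of $g$ on $\nu$. This implies \eqref{eq:supply}.

Summing \eqref{eq:demand} over $S$ and \eqref{eq:supply} over $\G$ gives $\frac{|S|}{384\delta^2}\le\frac{5T}4\sum_g\max_{a\in S}u_{g,a}$, which is the lemma.
\end{proof}

The lowering step spares us from showing that the arms of $\C(t)$ are already nearly tied with a rival, as asserted in \cite[Lemma 6]{BG25}. That property is delicate: the second candidate of a group may have left the candidate set and later returned, in which case $\epsilon(t)$ need not bound its width.

\section{Helper results}

\subsection{Burn-in period}

\begin{lemma}\label{lem:burn}
We have $t_{\min}\le\tau:=\lceil n_0/Q\rceil$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:hall} with $v=0$ and $\epsilon=1$ says that every set $S$ of arms meets $\A_g$ for at least $Q|S|$ groups $g$. Take $n_0$ copies of each arm $a$, and join them to all slots $(g,s)$ with $a\in\A_g$ and $1\le s\le\tau$. A set of copies whose underlying arms form $S$ has at most $n_0|S|$ elements and at least $\tau Q|S|\ge n_0|S|$ neighbors. By Hall's marriage theorem, the copies can be assigned to distinct slots. Filling the unused slots arbitrarily gives a burn-in schedule of length $\tau$.
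\end{proof}

\subsection{Concentration and change-of-measure inequalities}

We order the $|\G|T$ pulls by round and then by group. As usual, the $n$-th pull of an arm returns the $n$-th term of an i.i.d.\ sequence attached to that arm.

\begin{lemma}\label{lem:conc}
We have $\mathbb P(\mathcal E\cap\mathcal F)\ge1-1/T$.
\end{lemma}

\begin{proof}
In both models, an average of $n$ samples deviates from its mean by more than $z$ with probability at most $2e^{-nz^2/2}$. So $\mathbb P(\mathcal E^c)\le2K^2Te^{-L/18}$.

Let $X_i\in[0,1]$ be adapted random variables, and let $p_i$ be the conditional mean of $X_i$ given the past. On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. Thus $\exp\sum_{i\le n}(p_i/2-X_i)$ and $\exp\sum_{i\le n}(X_i-2p_i)$ are nonnegative supermartingales starting at $1$. By Ville's maximal inequality, each of them ever exceeds $e^L$ with probability at most $e^{-L}$.

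For each arm $a$, apply the first bound to the indicators of $a_h(s)=a$ after the burn-in, taken in the order above. Their conditional means are at least $x_{h,a}(s)$, which gives \eqref{eq:pulls}. For each group $g$, apply the second bound to the variables $\Delta_{g,a_g(s)}$ after the burn-in, which gives \eqref{eq:reg}. The total failure probability is at most
\[
2K^2Te^{-L/18}+2Ke^{-L}\le4K^2T\,(KT)^{-3}\le1/T,
\]
since $KT\ge4$.
\end{proof}

Finally, we record the change of measure used in Lemma~\ref{lem:hall}. Let $\nu,\nu'\in[0,1]^\A$ differ only at arm $a$, with $\nu'_a\in[\frac14,\frac34]$. Fix a joint strategy, and let $n_a$ be its expected number of pulls of $a$ under $\nu$. For any statistic $Z\in[0,1]$ of the run,
\begin{equation}\label{eq:KL}
2\,(\E_\nu Z-\E_{\nu'}Z)^2\ \le\ \KL(\mathbb P_\nu\,\|\,\mathbb P_{\nu'})\ =\ n_a\,d(\nu_a,\nu'_a)\ \le\ \tfrac{16}3\,(\nu_a-\nu'_a)^2\,n_a,
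\end{equation}
where $d(y,z)$ is the divergence between the reward distributions with means $y$ and $z$. The first step is Pinsker's inequality. The second is the divergence decomposition \cite[Lemma 15.1]{LS20}, which applies because a joint strategy is an ordinary bandit policy on the ordered pulls. The third holds because $d(y,z)=(y-z)^2/2$ in $\M_G$ and $d(y,z)\le(y-z)^2/(z(1-z))$ in $\M_B$.

\end{document}
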